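# Jackknife+ under Rotating Seeds: Parity and a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sornwanee (2026) showed that permutation invariance in distribution does not make leave-one-out full conformal prediction valid. We measure how far this failure extends to the jackknife+. Suppose that its $N$ fits use $m$ seeds in rotation. The seeds may have any joint law, but are independent of the data. Fix $\alpha\in(0,1/2)$, and take the worst case over training algorithms and exchangeable data. If $m$ is odd and $m/\log N\to0$, the miscoverage tends to the usual value $2\alpha$. If $m$ is even, or if $m/\log N\to\infty$, it tends to $1/(2(1-\alpha))$, the largest value that any assignment of seeds can produce. In these two regimes, the worst case over i.i.d. data is asymptotically at least $1/4$. Our upper bounds need no invariance, while our examples are all invariant in distribution.

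## 1. Jackknife+

Let $Z=[Z_i=(X_i,Y_i)]_{i=1}^{N+1}$ be exchangeable, with real outputs $Y_i$. We observe everything except $Y_{N+1}$ and want an interval containing it. Throughout, $N\ge2$, all maps are measurable, and
$$\frac1{N+1}\le\alpha<\frac12,\qquad k:=\lceil(1-\alpha)(N+1)\rceil .$$
For $i\le N$, write
$$\ell_i:=(Z_1,\dots,Z_{i-1},Z_{i+1},\dots,Z_N)$$
for the training list with point $i$ deleted and the other points kept in order. The jackknife+ (Barber et al., 2021) runs a training algorithm $\mathcal A_i$ on each $\ell_i$. Classically, all the $\mathcal A_i$ are one deterministic, permutation invariant algorithm.

> **Algorithm 1: Jackknife+**
> 1. For $i=1,\dots,N$, fit $\hat\mu_i=\mathcal A_i(\ell_i)$ and set $R_i=|Y_i-\hat\mu_i(X_i)|$.
> 2. Take the $k$-th largest of the values $\hat\mu_i(X_{N+1})-R_i$ as the lower endpoint.
> 3. Take the $k$-th smallest of the values $\hat\mu_i(X_{N+1})+R_i$ as the upper endpoint.

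The non-conformity measure of fit $i$ is $T_i(\ell,(x,y)):=|y-\mathcal A_i(\ell)(x)|$. We say that the test point *wins* fit $i$ if
$$T_i(\ell_i,Z_{N+1})>T_i(\ell_i,Z_i),$$
and we let $W$ be the number of fits that it wins. From the definition of the endpoints,
$$Y_{N+1}\text{ is not covered}\ \Longrightarrow\ W\ge k. \tag{1}$$
The converse holds if all outputs are $0$ and all $\hat\mu_i\le0$, because each win then gives $\hat\mu_i(X_{N+1})+R_i<0$. The examples that we construct have this form. We describe them through the score $s_i:=-\hat\mu_i\ge0$.

## 2. Stochasticity

As in Sornwanee (2026), each algorithm $\mathcal A_i(\,\cdot\,;\omega)$ may now depend on algorithmic randomness $\omega$ that is independent of $Z$. The algorithms are *invariant in distribution* if the law of the random function $\mathcal A_i(\ell;\cdot)$ depends neither on $i$ nor on the order of $\ell$.

This property does not describe how different fits are coupled. Suppose that the fits are dealt in turn to $m$ workers, and each worker resets its own seed before every fit. Then $\mathcal A_i=\mathcal A(\,\cdot\,;\xi_{i\bmod m})$.

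**Definition 1 (Rotation).** The algorithms form an *$m$-rotation* if $\mathcal A_{i+m}(\,\cdot\,;\omega)=\mathcal A_i(\,\cdot\,;\omega)$ for all $\omega$ and all $i\le N-m$.

The $m$ seeds may have any joint law, and may be constants. The case $m=1$ is a single shared seed, and the case $m=N$ imposes no restriction. We ask:

> *For which $m$ does the jackknife+ keep its guarantee, and how much coverage can it lose otherwise?*

### 2.1 Prior Works

**Deterministic training.** For a permutation invariant algorithm, Barber et al. (2021, Theorem 1) bound the miscoverage by $2\alpha$. Their Theorem 2 gives such an algorithm and i.i.d. data with
$$\text{miscoverage}\ \ge\ 2\alpha-6\sqrt{(\log N)/N}. \tag{2}$$

**Stochastic training.** Bian and Barber (2023, Section 2.1.3) state that the guarantee extends to algorithms that are symmetric in distribution. They do not specify how the fits are coupled. We will see that the statement is true for a shared seed and for i.i.d. seeds, but false in general.

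Sornwanee (2026) exposed the coupling problem for full conformal prediction. That paper gives an example with $N=2$ and error $1/2$ at level $1/3$, and it restores validity through conditional independence. It does not treat the jackknife+ or the size of the worst case.

**Borrowed ideas.** Sections 4.1 and 4.2 adapt the tournament argument of Barber et al. (2021). Coordinating players through the sign of a permutation is a folklore device from hat-guessing puzzles, and Bian and Barber (2023) use modular sums in a similar way.

Appendix C combines the binary tree mechanism for private counting (Dwork et al., 2010; Chan et al., 2011) with correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002). Using correlated sampling to make a private output exactly repeatable appears in Bun et al. (2023).

## 3. Why is invariance in distribution insufficient?

We start with two alternating seeds. The main construction will build on this example.

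Let the outputs be $0$, and let the inputs be i.i.d. *locations* $a_1,\dots,a_{N+1}\sim\mathrm{Unif}[0,1]$. The sign $\operatorname{sgn}$ of a list is $(-1)$ raised to the number of inversions among its locations. Fit $i$ is given a sign $\eta_i$ and computes
$$\varepsilon_i:=\eta_i\operatorname{sgn}(\ell_i),\qquad n_i(a):=\#\{\text{locations in }\ell_i\text{ larger than }a\}.$$
It returns the score
$$s_i(a):=\begin{cases}1+\varepsilon_i a&\text{if }\varepsilon_i(-1)^{n_i(a)}=1,\\ 3&\text{otherwise.}\end{cases}\tag{3}$$

Given a further sign $\eta$, call fit $i$ *aligned* if $\eta_i=(-1)^{N-i}\eta$. Put
$$\chi:=\eta\operatorname{sgn}(a_1,\dots,a_N),\qquad \chi':=\eta\operatorname{sgn}(a_1,\dots,a_{N+1}).$$
Moving $a_i$ to position $N$ takes $N-i$ transpositions. Hence, whenever the locations are distinct, an aligned fit satisfies
$$\varepsilon_i(-1)^{n_i(a_i)}=\chi,\qquad
\varepsilon_i(-1)^{n_i(a_i)+n_i(a_{N+1})}\operatorname{sign}(a_{N+1}-a_i)=\chi'. \tag{4}$$

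**Lemma 1.** Let $\eta$ be a uniform sign independent of the data. With probability at least $1/4$, the test point wins every aligned fit.

*Proof.* We have $\chi\chi'=(-1)^{\#\{j\le N:\,a_j>a_{N+1}\}}$. The exponent is uniform on $\{0,\dots,N\}$, so it is even with probability at least $1/2$. Since $\chi$ is uniform and independent of the data, $\mathbb P(\chi=\chi'=1)\ge1/4$.

On this event, (4) shows that an aligned fit has
$$s_i(a_i)=1+\varepsilon_ia_i\le2,\qquad (-1)^{n_i(a_{N+1})}=\operatorname{sign}(a_{N+1}-a_i).$$
If $s_i(a_{N+1})=3$, the test point wins. Otherwise $\varepsilon_i=\operatorname{sign}(a_{N+1}-a_i)$, so $s_i(a_{N+1})-s_i(a_i)=|a_{N+1}-a_i|>0$. ∎

Choosing $\eta_i=(-1)^{N-i}\eta$ gives a $2$-rotation in which every fit is aligned. It is invariant in distribution, since $\varepsilon_i$ is uniform and $n_i$ ignores the order of $\ell_i$. Its miscoverage is at least $1/4$, even at $\alpha=1/(N+1)$.

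The two workers could instead draw independent uniform shuffles and let $\varepsilon_i$ be the sign of the shuffled list. Their shuffles have opposite signs with probability $1/2$, so the miscoverage is still at least $1/8$.

## 4. Examples of coverage guarantees

No permutation invariance is assumed in this section.

### 4.1 Independent Seeds

If one algorithm is run with $N$ i.i.d. seeds, the miscoverage is at most $2\alpha$. To see this, give each pair among the $N+1$ points an independent seed. Train on the other points in their original order, and let the point with the strictly larger residual win.

Each point wins at least $k$ comparisons with probability $\mathbb P(W\ge k)$. If $s$ points do so, counting the comparisons among them gives $\binom s2\le s(N-k)$. Thus $s\le2\alpha(N+1)$, and the claim follows by taking expectations.

### 4.2 Seeds in Consecutive Blocks

**Proposition 1.** Split $\{1,\dots,N\}$ into $m$ intervals, and suppose that $\mathcal A_i(\,\cdot\,;\omega)$ is the same for all $i$ in an interval. Then the miscoverage is at most $2\alpha+(m-2)/(N+m)$.

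The proof is in Appendix A. In particular, a single shared seed keeps the bound $2\alpha$.

### 4.3 Arbitrary Seeds

Exchanging $Z_i$ and $Z_{N+1}$ leaves $\ell_i$ unchanged, so the test point wins each fit with probability at most $1/2$. For every coupling of the fits, Markov's inequality gives
$$\mathbb P(W\ge k)\le\frac N{2k}\le\frac1{2(1-\alpha)}. \tag{5}$$

## 5. General Rotations: Parity & the Threshold $\log N$

Let $M(N,m)$ be the supremum of the miscoverage over input spaces, exchangeable data and $m$-rotations. Let $M^{\mathrm{iid}}(N,m)$ be the same supremum over i.i.d. data. Set
$$K:=1+\lceil\log_2(N+1)\rceil,\qquad
\delta:=\begin{cases}0&m\text{ even},\\ 4\sqrt{K/m}&m\text{ odd}.\end{cases}$$

**Theorem 1.** Fix $\alpha\in(0,1/2)$. Limits are taken as $N\to\infty$, with $m=m_N$.

**(a)** For every odd $m$,
$$M(N,m)\le2\alpha+\frac{10m}{\log N}.$$
If $m$ is odd and $m/\log N\to0$, then $M(N,m)$ and $M^{\mathrm{iid}}(N,m)$ both tend to $2\alpha$.

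**(b)** If $m$ is even, or if $m/\log N\to\infty$, then
$$M(N,m)\to\frac1{2(1-\alpha)}.$$

**(c)** For every $m$,
$$M^{\mathrm{iid}}(N,m)\ge\frac14-\frac{N\delta}{\lfloor\alpha(N+1)\rfloor}.$$
In particular, $\liminf M^{\mathrm{iid}}(N,m)\ge1/4$ under the assumptions of (b).

All three parts remain true if the suprema are restricted to a single algorithm that is run with $m$ identically distributed seeds and is invariant in distribution.

For example, at $\alpha=0.05$, the limiting worst-case coverage is $90\%$ with three or five rotating seeds, and about $47\%$ with two or four. When $\alpha<1/8$, the same threshold separates asymptotic validity from failure for i.i.d. data.

The proof is in the appendices, and we outline its two halves here.

For the upper bound, we let each of the $N+1$ points act as the test point. Two points at distance $d\equiv1\pmod m$ are compared under the same seed in both of their experiments, so they cannot both win that comparison. Hardy's inequality shows that the joint failure rates at distances $d$ and $d+2$ differ by $O(1/\log N)$, on average with weights $1/d$. When $m$ is odd, fewer than $m$ steps of size two reach every residue. The constraint at residue $1$ therefore spreads to all distances, at a cost of $O(m/\log N)$.

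For the lower bound, Section 3 needs signs that alternate with $i$. When $m$ is odd, $i\bmod m$ does not reveal the parity of $i$. We construct a random function of the training list that usually drops by about $i$ when point $i$ is deleted. Once $m\gg\log N$, its error is small compared with $m$, and this suffices to align almost all fits.

## 6. Conclusion

Invariance in distribution does not improve the limiting worst case of the jackknife+ over exchangeable data in any regime of Theorem 1. The assignment of seeds does. Any $o(N)$ seeds are asymptotically safe in consecutive blocks, whereas rotation fails for two seeds and for any number much larger than $\log N$.

Our examples are artificial, and the bound in (a) is informative only for very large $N$. We have not determined the worst case for odd $m$ of exact order $\log N$, or the exact i.i.d. limit in the regimes of (b).

## Appendix A. Two fits with the same seed

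In Appendices A and B we condition on $\omega$, so the measures $T_i$ are deterministic. For $z=(z_1,\dots,z_{N+1})$, let $B(z)$ be the indicator that $W\ge k$ on the data $z$. By (1), it suffices to bound $p:=\mathbb E B(Z)$. We may assume that $p>0$.

Define
$$e_i:=\mathbb P\big(B(Z)=1\text{ and the test point does not win fit }i\big).$$
Since $N-k\le\alpha(N+1)-1$,
$$\sum_{i=1}^Ne_i\le(N-k)p\le\alpha Np. \tag{6}$$

Write $u=Z_N$ and $v=Z_{N+1}$. For $j\le N+1$ and $i\le N$, put
$$\begin{aligned}
B_j&:=B(Z_1,\dots,Z_{j-1},Z_{j+1},\dots,Z_{N+1},Z_j),\\
C_i&:=B(Z_1,\dots,Z_{i-1},u,Z_i,\dots,Z_{N-1},v),\\
C_i'&:=B(Z_1,\dots,Z_{i-1},v,Z_i,\dots,Z_{N-1},u).
\end{aligned}$$
Each of these indicators has mean $p$.

**Lemma 2.** For $1\le i\le j\le N$,
$$\mathbb E[C_iC_j']=\mathbb E[C_i'C_j]=\mathbb E[B_iB_{j+1}]. \tag{7}$$
If also $T_i=T_j$, then
$$\mathbb E[B_iB_{j+1}]\le e_i+e_j. \tag{8}$$

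*Proof.* Exchanging $u$ and $v$ gives the first equality. For the second, consider
$$(Z_1,\dots,Z_{i-1},u,Z_i,\dots,Z_{j-1},v,Z_j,\dots,Z_{N-1}).$$
This sequence has the law of $Z$, with $u$ in position $i$ and $v$ in position $j+1$. Moving $v$ to the end gives the argument of $C_i$. Moving $u$ to the end gives the argument of $C_j'$. This proves (7).

Now let $T=T_i=T_j$ and $\ell=(Z_1,\dots,Z_{N-1})$. By exchangeability,
$$e_i=\mathbb E\big[C_i\mathbf 1\{T(\ell,u)\ge T(\ell,v)\}\big],\qquad
e_j=\mathbb E\big[C_j'\mathbf 1\{T(\ell,v)\ge T(\ell,u)\}\big].$$
At least one of the two inequalities always holds, so $e_i+e_j\ge\mathbb E[C_iC_j']$. ∎

**Proof of Proposition 1.** Take one interval $I=\{s+1,\dots,s+L\}$, and put $S=\sum_{j=s+1}^{s+L+1}B_j$. Sum (8) over all $i\le j$ in $I$. By Jensen's inequality,
$$(L+1)\sum_{i\in I}e_i\ \ge\ \mathbb E\binom S2\ \ge\ \frac{(L+1)^2p^2-(L+1)p}2 .$$
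Divide by $L+1$, sum over the intervals, and apply (6). This gives $(N+m)p^2-mp\le2(N-k)p$. Hence
$$p\le\frac{2\alpha(N+1)+m-2}{N+m}\le2\alpha+\frac{m-2}{N+m}.\qquad∎$$

## Appendix B. Odd rotations

For $|d|\le N$, define the joint failure rate
$$r(d):=\frac1N\sum_{i=1}^{N+1-|d|}\mathbb E[B_iB_{i+|d|}],$$
and set $r(d)=0$ for $|d|>N$. Put $\Delta_d:=r(d-1)-r(d+1)$ and $H_N:=\sum_{d=1}^N1/d$.

Let $\|\cdot\|_1$ be the $L^1$ norm for the uniform probability measure on the circle $|\zeta|=1$. We use **Hardy's inequality** (Duren, 1970, Section 3.6): every polynomial $f(\zeta)=\sum_{n\ge0}f_n\zeta^n$ satisfies
$$\sum_{n\ge0}\frac{|f_n|}{n+1}\le\pi\|f\|_1 .$$

**Lemma 3.** $\sum_{d\ge1}|\Delta_d|/d\le8p$.

*Proof.* On the unit circle, define
$$P(\zeta):=\frac1N\,\mathbb E\Big|\sum_{j=1}^{N+1}B_j\zeta^j\Big|^2,\qquad
Q(\zeta):=\frac1N\,\mathbb E\Big[\sum_{i=1}^NC_i\zeta^{-i}\sum_{j=1}^NC_j'\zeta^j\Big].$$
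By Parseval's identity and Cauchy–Schwarz,
$$\|P\|_1=\frac{N+1}Np\le\frac32p,\qquad\|Q\|_1\le p.$$
Expanding the products and using (7),
$$P(\zeta)=\sum_{d\in\mathbb Z}r(d)\zeta^d,\qquad Q(\zeta)=\sum_{d\in\mathbb Z}r(|d|+1)\zeta^d .$$
The coefficient of $\zeta^d$ in $\zeta P-Q$ is $r(d-1)-r(|d|+1)$. It vanishes for $d\le0$, because $r$ is even. Thus
$$P-\zeta^{-1}Q=\sum_{d\ge1}\Delta_d\zeta^{d-1}$$
is a polynomial of norm at most $5p/2$. Apply Hardy's inequality and note that $5\pi/2<8$. ∎

**Lemma 4.** $\sum_{d=1}^Nr(d)/d\ge p^2H_N-2p$.

*Proof.* The numbers
$$\gamma(d):=r(d)-p^2\,\frac{N+1-|d|}N,\qquad|d|\le N,$$
are the coefficients of the nonnegative trigonometric polynomial $\frac1N\mathbb E|\sum_j(B_j-p)\zeta^j|^2$. Integrate this polynomial against $-\log|1-\zeta|$. The latter function is at least $-\log2$, has mean zero, and has Fourier coefficients $1/(2|d|)$ for $d\ne0$. We obtain
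$$\sum_{d=1}^N\frac{\gamma(d)}d\ge-\gamma(0)\log2\ge-2p(1-p).$$
Also, $\sum_{d=1}^N\frac{N+1-d}{Nd}\ge H_N-1$. Therefore
$$\sum_{d=1}^N\frac{r(d)}d\ge p^2(H_N-1)-2p(1-p)\ge p^2H_N-2p.\qquad∎$$

**Lemma 5.** For an $m$-rotation with $m$ odd, $p\le2\alpha+10m/\log N$.

*Proof.* Suppose that $1\le d\le N$ and $d\equiv1\pmod m$. Then $T_i=T_{i+d-1}$, so (8) and (6) give
$$r(d)\le\frac1N\sum_{i=1}^{N+1-d}(e_i+e_{i+d-1})\le2\alpha p .$$

Now let $2m-1\le d\le N$. The integers $d,d-2,\dots,d-2(m-1)$ are positive. Since $m$ is odd, one of them is congruent to $1$ modulo $m$. Telescoping gives
$$\frac{r(d)}d\le\frac{2\alpha p}d+\sum_{t=0}^{m-2}\frac{|\Delta_{d-1-2t}|}{d-1-2t}.$$
For $1\le d\le2m-2$, we use $r(d)/d\le p$ instead. Summing over $d$ and applying Lemmas 3 and 4,
$$p^2H_N-2p\le2\alpha pH_N+8(m-1)p+2(m-1)p .$$
Divide by $pH_N$ and use $H_N\ge\log N$. ∎

## Appendix C. Aligning the fits

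### C.1 A function that records the deleted position

For a binary string $b$, let $b_{-i}$ be the string with entry $i$ deleted.

**Lemma 6.** For every $m\ge1$, there is a random real function $F$ on binary strings of length at most $N$ with the following property. Let $b$ consist of $N$ i.i.d. $\mathrm{Bernoulli}(m^{-1/2})$ bits, independent of $F$. Then, for every $i\le N$,
$$\mathbb E\min\Big\{1,\frac{|F(b)-F(b_{-i})-i|}m\Big\}\le4\sqrt{K/m}.$$

*Proof.* **Counts.** For a string $b$ and $0\le q<2^{K-1}$, let $g_q(b)$ be the number of zeros that have exactly $q$ ones before them. Since $2^{K-1}>N$, every zero is counted. If $g_q(b)>0$, these zeros form a run ending at position
$$h_q(b):=q+\sum_{q'\le q}g_{q'}(b).$$

For each dyadic subinterval $I$ of $\{0,\dots,2^{K-1}-1\}$, put $\lambda_I(b):=\sum_{q\in I}g_q(b)$. Each $q$ lies in exactly $K$ dyadic intervals. Fix a partition $\mathcal P_q$ of $\{0,\dots,q\}$ into at most $K$ dyadic intervals.

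**Coupled noise.** Let $f_b$ be the Gaussian density with mean vector $\lambda(b)$ and covariance $m$ times the identity. There are finitely many strings, so the region under the graph of $\max_bf_b$ has finite volume. Draw an i.i.d. uniform sequence of points from this region. Let $V(b)$ be the first point lying under the graph of $f_b$, with its height coordinate removed. Then $V(b)$ has density $f_b$.

We have $V(b)=V(b')$ whenever the first point under $\max(f_b,f_{b'})$ also lies under $\min(f_b,f_{b'})$. Hence
$$\mathbb P\big(V(b)\ne V(b')\big)\le\int|f_b-f_{b'}|\le\frac{\|\lambda(b)-\lambda(b')\|_2}{\sqrt m}. \tag{9}$$
For the last inequality, call its right side $t$. The integral equals $2\,\mathbb P(|\mathcal N(0,1)|\le t/2)$, which is at most $t$.

**The function.** Define
$$\hat h_q(b):=q+\sum_{I\in\mathcal P_q}V_I(b),\qquad F(b):=\sum_qg_q(b)\,\hat h_q(b).$$
For fixed $b$ and $q$, the error $\hat h_q(b)-h_q(b)$ is a centered Gaussian with variance at most $Km$.

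Fix $b$ with $b_i=0$, and let $q$ be the number of ones before position $i$. Deleting entry $i$ lowers $g_q$ by one and changes no other count. Thus $\|\lambda(b)-\lambda(b_{-i})\|_2=\sqrt K$. By (9), we have $V(b)=V(b_{-i})$ outside an event of probability at most $\sqrt{K/m}$. When these vectors agree,
$$F(b)-F(b_{-i})-i=\big(\hat h_q(b)-h_q(b)\big)+\big(h_q(b)-i\big).$$

It remains to average over $b$. The event $b_i=1$ has probability $m^{-1/2}$. Given $b_i=0$, the number $h_q(b)-i$ counts the consecutive zeros directly after position $i$, so its mean is at most $\sqrt m$. The expectation in the lemma is therefore at most
$$\frac1{\sqrt m}+\sqrt{\frac Km}+\frac{\sqrt{Km}+\sqrt m}m\le4\sqrt{\frac Km}.\qquad∎$$

### C.2 The seeds

Let each input be a pair $X_j=(a_j,b_j)$. The bits $b_j$ are i.i.d. $\mathrm{Bernoulli}(m^{-1/2})$ and independent of the locations $a_j$. Write $b=(b_1,\dots,b_N)$.

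Draw $F$ as in Lemma 6 and $U\sim\mathrm{Unif}[0,2)$, independently of each other and of the data. Let $\theta=0$ if $m$ is even and $\theta=1/m$ if $m$ is odd. Put
$$U_i:=\big(U+i(1+\theta)\big)\bmod 2 .$$
Fit $i$ receives the seed $(F,U_i)$. These seeds are identically distributed. They have period $m$, because $m(1+\theta)$ is an even integer.

From its seed and its training list, fit $i$ computes
$$\eta_i:=(-1)^{\lfloor U_i+\theta F(b_{-i})\rfloor}.$$
For the analysis, define
$$\eta:=(-1)^{N+\lfloor U+\theta F(b)\rfloor}.$$

**Lemma 7.** The sign $\eta$ is uniform and independent of the data. Each fit is aligned with probability at least $1-\delta$.

*Proof.* Condition on $F$ and the data. The first claim holds because $U$ is uniform on $[0,2)$. For the second, note that
$$\eta_i=(-1)^{\,i+\lfloor U+\theta(F(b_{-i})+i)\rfloor}.$$
Thus fit $i$ is aligned whenever
$$\lfloor U+\theta(F(b_{-i})+i)\rfloor=\lfloor U+\theta F(b)\rfloor.$$
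This equality fails with conditional probability at most $\min\{1,\theta|F(b)-F(b_{-i})-i|\}$. For even $m$ this bound is zero. For odd $m$, apply Lemma 6. ∎

## Appendix D. Proof of the main theorem

**Part (a).** Apply Lemma 5 for each $\omega$, average over $\omega$, and use (1). The matching lower bound is (2), since a deterministic permutation invariant algorithm is an $m$-rotation for every $m$.

**Part (c).** Use i.i.d. uniform locations, outputs $0$, the bits and seeds of Appendix C.2, and the score (3). By Lemmas 1 and 7, the test point wins every aligned fit with probability at least $1/4$.

By Lemma 7 and Markov's inequality, the probability that more than $N-k$ fits are unaligned is at most
$$\frac{N\delta}{N-k+1}=\frac{N\delta}{\lfloor\alpha(N+1)\rfloor}.$$
Subtracting gives the claimed lower bound on $\mathbb P(W\ge k)$. This probability equals the miscoverage, by the converse of (1).

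**Part (b).** The upper bound is (5). For the lower bound, note that $\delta\to0$, and fix $\beta\in(0,\alpha)$.

Let $(a_1,\dots,a_{N+1})$ be a uniformly random ordering of $\{1,\dots,N+1\}$. Use outputs $0$ and the bits and seeds of Appendix C.2. The data are exchangeable. Append to every seed the same collection of coins
$$G_c\sim\mathrm{Bernoulli}\Big(\frac\beta{1-\beta}\Big),\qquad G_{c,c'}\sim\mathrm{Bernoulli}(1-\beta),$$
indexed by locations $c$ and ordered pairs $c\ne c'$. These coins are independent of each other and of everything else. Put $J(c,c'):=G_cG_{c,c'}$, which has mean $\beta$.

Exactly two locations are missing from $\ell_i$. With $\varepsilon_i$ and $n_i$ as in Section 3, fit $i$ names them $(c,c')$ in the unique order for which
$$\varepsilon_i(-1)^{n_i(c)+n_i(c')}\operatorname{sign}(c'-c)=1 .$$
It returns $s_i(c)=J(c,c')$ and $s_i(c')=1-J(c,c')$, with score $0$ elsewhere. On a list with repeated locations, it returns the zero function.

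By (4), the outcome of an aligned fit is determined as follows.

- If $\chi'=1$, then $(c,c')=(a_i,a_{N+1})$. The test point wins exactly when $J(a_i,a_{N+1})=0$.
- If $\chi'=-1$, then $(c,c')=(a_{N+1},a_i)$. If also $G_{a_{N+1}}=1$, the test point wins exactly when $G_{a_{N+1},a_i}=1$.

The sign $\chi'$ is uniform and independent of the data and the coins. Hence the event
$$\mathcal E:=\{\chi'=1\}\cup\{\chi'=-1,\ G_{a_{N+1}}=1\}$$
has probability
$$\frac12+\frac\beta{2(1-\beta)}=\frac1{2(1-\beta)}.$$
Given the data and either part of $\mathcal E$, the $N$ coin conditions above are independent, and each holds with probability $1-\beta$. So on $\mathcal E$, the count $W$ is at least a $\mathrm{Binomial}(N,1-\beta)$ variable minus the number of unaligned fits.

The number of unaligned fits has mean at most $N\delta=o(N)$, while $k/N\to1-\alpha<1-\beta$. Therefore $\mathbb P(W\ge k\mid\mathcal E)\to1$. By the converse of (1),
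$$\liminf M(N,m)\ge\frac1{2(1-\beta)}.$$
Letting $\beta\uparrow\alpha$ proves (b).

**Invariance in distribution.** The example for (a) is deterministic and permutation invariant. In (b) and (c), every fit applies the same rule to its list and its seed, and the seeds are identically distributed. The fitted function is determined by the multiset of locations in the list, the coins, and $\varepsilon_i$. For any fixed list in any order, $\varepsilon_i$ is a uniform sign independent of the coins, because $U_i$ is uniform and independent of $F$ and the coins. The law of the fitted function thus depends neither on $i$ nor on the order of the list. ∎
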